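# The Price of Agreement: Sharp Information–Conflict Trade-offs in Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-aware data selection looks for a subset that has large Fisher log-determinant and whose gradients do not oppose their own mean. We determine how much information the second requirement costs in the worst case. Suppose every retained gradient must have cosine at least $-\delta$ with the mean of the retained gradients. For arbitrary gradients and $0<\delta<1$, the worst-case loss is a factor of exactly $\lceil1/\delta\rceil$. For $k$ unit gradients whose marginal information gains stay within a fixed factor of one another, the loss is only $(1+o(1))\ln\min\{1/\delta,\sqrt k\}$ as this quantity grows. A pruning algorithm attains this bound, and a matching construction shows that no selector improves its leading term. In particular, any $n$ unit vectors contain $(2-o(1))n/\ln n$ vectors that all make an acute angle with their own sum, and the constant $2$ is optimal. When agreement is required only within minibatches, no data need be discarded: for gradients of bounded norm ratio, there is a partition into conflict-free batches of size below $2B$, all but $O(\log 2B)$ of which have size at least $B$.

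## 1 Introduction

Gradient-based selection of training data pursues two goals. The chosen samples should be informative, as measured by the log-determinant of their Fisher information (Deb et al., 2025). They should also agree, so that a step along their mean gradient does not raise the loss of some of them.

SPICE (Chang et al., 2026) combines these goals by subtracting a conflict penalty from the greedy information gain. Its authors observe that conflicting samples are often highly informative, so that the goals must be traded off. Their guarantees, however, concern greedy selection without the penalty. This leaves a basic question unanswered: *how much information must be given up to bring conflict below a prescribed level?*

The same work reports an empirical association between conflict and the decay of marginal gains. Conflict alone cannot determine that decay, since reversing the sign of a gradient can change the conflicts and leaves every log-determinant intact. So we also ask: *is there a provable connection between conflict and the decay of marginal gains?*

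We answer both questions. The connection exists and runs in the opposite direction: **the decay of marginal gains controls the worst-case cost of removing conflict.** Our contributions are the following.

(1) **Sharp Trade-offs.** With no assumptions, reducing conflict to $\delta$ can cost a factor $\lceil1/\delta\rceil$ in information, and never costs more. For $k$ unit gradients whose gains decay by at most a factor $\omega\le1/2$, the worst-case cost has order
$$\min\{1/\delta,\ \ln k,\ \ln(1/(\omega\delta))\}\qquad(\delta\le 1/2).$$
For fixed $\omega$ we find the leading constant. From a large enough selection of this kind, one can keep a small fraction $\theta$ of the information with conflict $e^{-(1+o(1))/\theta}$, and this exponent is optimal.

(2) **An Algorithm with the Optimal Constant.** The sharp logarithmic bounds are attained by repeatedly *minimizing* the norm of a weighted gradient sum and deleting a sample that opposes it. By contrast, any selector that enforces the tolerance against its running mean can lose a factor $\Omega(1/\delta)$, even when gains decay slowly.

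(3) **Conflict-Free Batching.** If agreement is needed only inside each minibatch, all samples can be kept. The number of undersized batches is logarithmic in the batch size and the norm ratio, and does not depend on the size of the dataset.

All results concern gradients at a fixed checkpoint. We make no claim about downstream accuracy.

## 2 Theoretical Guarantees

### 2.1 Preliminaries

Each sample $i$ has a nonzero gradient $g_i\in\mathbb R^d$, and we write $g_S=\sum_{i\in S}g_i$. For a fixed $\alpha>0$, the Fisher utility is
$$F(S)=\ln\det\Big(I+\alpha\sum_{i\in S}g_ig_i^\top\Big).$$
It is normalized, monotone and submodular.

**Definition 1 (Conflict).** The conflict of $i$ in $S$ is $\max\{0,-\cos(g_i,g_S)\}$, taken to be $0$ if $g_S=0$. We write $\mathrm{Conf}(S)$ for the largest conflict of a member of $S$. The set $S$ is *conflict-free* if $\langle g_i,g_S\rangle>0$ for all $i\in S$.

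This is the score of Chang et al. (2026), without its numerical stabilizer, evaluated on the final set. For differentiable losses, a small gradient step on a conflict-free set lowers the loss of every member.

A *selection* is an ordered set $A=\{1,\dots,k\}$, such as an optimal $k$-set or the output of the greedy algorithm. Its gains are $\Delta_i=F(\{1,\dots,i\})-F(\{1,\dots,i-1\})$. By submodularity,
$$F(S)\ge\sum_{i\in S}\Delta_i\quad\text{for all }S\subseteq A,\qquad\text{with equality for }S=A.\tag{1}$$
Its *norm ratio* is $\max_i\|g_i\|/\min_i\|g_i\|$ and its *gain ratio* is $\min_i\Delta_i/\max_i\Delta_i$. Greedy selection with the early stopping rule of Chang et al. has gain ratio at least their threshold $\omega$, which is $1/2$ by default.

**Definition 2 (Price of agreement).** The price of tolerance $\delta$ on $A$ is
$$P_\delta(A)=\frac{F(A)}{\max\{F(S):\ \emptyset\ne S\subseteq A,\ \mathrm{Conf}(S)\le\delta\}}.$$
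Let $\Pi(k,\delta,\omega)$ be its supremum over selections of at most $k$ unit gradients, in any dimension, with gain ratio at least $\omega$.

Our upper bounds use only (1), so they hold for every normalized monotone submodular utility with positive gains. Our lower bounds hold for the Fisher utility with any fixed $\alpha$. In them $A$ can be the entire dataset, so they apply to every selector, whatever its running time.

### 2.2 Arbitrary Gradients

**Theorem 1 (Exact price without assumptions).** Let $A$ consist of $k$ nonzero gradients in $\mathbb R^d$ with norm ratio $\kappa$, and let $0<\delta<1$.

(a) $A$ can be partitioned into at most $\lceil1/\delta\rceil$ sets of conflict at most $\delta$.

(b) $A$ can be partitioned into at most $\min\{d+1,\ 3+\log_2(k\kappa)\}$ conflict-free sets.

(c) Both numbers bound $P_\delta(A)$, and the second also bounds $P_0(A)$. The supremum of $P_\delta(A)$ over all selections is exactly $\lceil1/\delta\rceil$, even for unit gradients.

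The proof is in Appendix A. Normalizing the gradients therefore does not lower the worst-case price. Slow decay of the gains does.

### 2.3 Improved Guarantees via Slow Decay

**Theorem 2 (Decay-dependent guarantee).** Let $A$ be a selection of $k\ge2$ gradients with norm ratio at most $\kappa$ and gain ratio at least $\omega$.

(a) There is an absolute constant $C$ such that the following holds. If $0<\delta<1$ and $\omega\delta^2k\ge C\kappa^4\ln^3k$, then Algorithm 1 returns $S\subseteq A$ with $\mathrm{Conf}(S)\le\delta$ and
$$F(S)\ \ge\ \frac{F(A)}{\ln\big(\kappa/(\omega\delta)\big)+11}.$$

(b) For fixed $\kappa,\omega$ and $k\to\infty$, Algorithm 1 returns a conflict-free $S\subseteq A$ with
$$F(S)\ \ge\ \frac{F(A)}{\frac12\ln k+O(\sqrt{\ln k}\,\ln\ln k)}.$$

The algorithm solves at most $k+2$ convex quadratic programs and otherwise runs in expected polynomial time.

The algorithm is given in Section 4 and analyzed in Appendix B. Our main result is that these guarantees are sharp. We read $1/0$ as $\infty$.

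**Theorem 3 (Information–conflict trade-off).** Fix $\alpha>0$.

(a) Uniformly over $k\ge2$, $0\le\delta\le1/2$ and $0<\omega\le1/2$,
$$\Pi(k,\delta,\omega)=\Theta\Big(\min\Big\{\frac1\delta,\ \ln k,\ \ln\frac1{\omega\delta}\Big\}\Big).$$

(b) Fix $\omega\in(0,1)$ and let $L=\ln\min\{1/\delta,\sqrt k\}$. As $L\to\infty$,
$$L-O(\ln L)\ \le\ \Pi(k,\delta,\omega)\ \le\ L+O(\sqrt L\ln L).$$
The lower bound persists if only the *average* conflict in $S$ must be at most $\delta$.

(c) Let $\omega\le1/2$ and $\Lambda=\ln(1/(\omega\delta))$. If $\Lambda$ is large and $0<\delta\le\Lambda^{-5}$, there are arbitrarily large selections of unit gradients with gain ratio at least $\omega$ and $P_\delta(A)\ge\Lambda-O(\ln\Lambda)$.

Part (c) shows that the dependence on $\omega$ in Theorem 2(a) also has the right leading constant. Counting samples in place of information gives a purely geometric statement.

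**Corollary 1 (Largest conflict-free subset).** Let $f(n)$ be the largest integer such that any $n$ unit vectors, in any dimension, contain a conflict-free set of size at least $f(n)$. Then
$$f(n)=(2+o(1))\,\frac n{\ln n}.$$

Both results are proved in Appendix D.

### 2.4 Agreement Within Minibatches

**Theorem 4 (Conflict-free batching).** Let $B\ge1$ be an integer. Every finite set of gradients with norm ratio at most $\kappa$ has a partition into conflict-free batches of size less than $2B$ such that

- all but $O(\log(2B\kappa))$ batches have size at least $B$, and
- all but $O(B\log(2B\kappa))$ batches have size $B$ or $B+1$.

The proof is in Appendix E. By Corollary 1, $(\frac12-o(1))\ln B$ undersized batches are sometimes unavoidable, already for $\kappa=1$.

## 3 Worst-Case Analysis

The lower bounds in Theorem 3 come from one family of instances. The samples fall into groups whose gradient sums grow geometrically, and the group sums are built from increments of a Brownian motion. Each group is supported by its nearest neighbours in scale and opposed by all the others. A subset that holds too much information then works against its own lowest groups.

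**Proposition 1 (Hard instances).** For every $\alpha>0$ there is $C_\alpha\ge4$ with the following property. Let $b\ge4$ and $\ell\ge1$ be integers, let $0<\zeta\le1$, and put
$$N=b^2\ell,\qquad H=1+2\zeta e^\ell .$$
For every integer $n_0\ge C_\alpha N^2/\zeta^2$ there is a set $A$ of unit gradients such that:

1. $Nn_0\le|A|\le Nn_0H$.
2. Every marginal gain of a new sample, relative to any set, lies between $H^{-1}\ln(1+\alpha)$ and $\ln(1+\alpha)$.
3. Every $S\subseteq A$ with $F(S)>(1+15/b)F(A)/\ell$ has at least $n_0$ members of conflict at least $\zeta/(12bN)$.

The proof is in Appendix C. For Theorem 3(b) we use $H\to1$, so the total curvature of $F$ tends to zero. **Small curvature makes information easy to maximize, but it does not make conflict free to remove.**

The next result shows that the point at which conflict is tested matters.

**Proposition 2 (Running-mean filters).** For $0<\delta<1/2$ there are arbitrarily large conflict-free sets $A$ of unit gradients, with gain ratio at least $1/2$, that have the following property. If $S\subseteq A$ is built by adding only samples whose cosine with the current mean is at least $-\delta$, then $F(S)\le4\delta F(A)$.

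The proof is in Appendix A. The proposition applies to the SPICE test when it is used as a hard constraint. It does not address a finite penalty weight.

## 4 Methodology

Put $c_i=\Delta_i/\max_j\Delta_j\in[\omega,1]$, $c(S)=\sum_{i\in S}c_i$ and $W=c(A)$. By (1), $F(S)/F(A)\ge c(S)/W$. Conflict is invariant under a common scaling, so we keep the $c_i$ fixed and assume $1\le\|g_i\|\le\kappa$.

### 4.1 Minimum-Norm Pruning

For a pool $T\subseteq A$ and a target $0<m\le c(T)$, define
$$\sigma(T,m)=\frac1m\min\Big\{\Big\|\sum_{i\in T}w_ig_i\Big\|:\ w\in[0,1]^T,\ \sum_{i\in T}c_iw_i=m\Big\}.\tag{2}$$
Note that $\sigma(T,m)\le\kappa/\omega$. For a minimizer $w$, write $\mu=\sum_iw_ig_i$, and $u=\mu/\|\mu\|$ when $\mu\ne0$.

The routine $\mathrm{Prune}(T,m,\beta,\bar\sigma)$ repeats two steps.

1. Solve (2). Stop if $\sigma=0$, if $\sigma\ge\bar\sigma$, or if $\langle g_i,u\rangle>\beta c_i$ for all $i\in T$.
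2. Otherwise delete from $T$ one sample with $\langle g_i,u\rangle\le\beta c_i$.

Each deletion multiplies $\sigma-\beta$ by at least $1+c_i/m$. Since $\sigma$ is bounded, the total deleted weight is at most about $m$ times a logarithm. This is the source of the leading constant in Theorem 2.

### 4.2 Two-Stage Selection

A fractional solution with very small $\sigma$ may lose its alignment when rounded. We therefore begin with a stage that either finds a solution directly or leaves a pool on which $\sigma$ is bounded below.

> **Algorithm 1: Two-stage pruning**
>
> **Input:** a selection $A$ and parameters $m,r,\gamma,\sigma_0,\tau$ (set in Appendix B). Put $M=(r+1)m$.
>
> 1. Run $\mathrm{Prune}(A,M,-\gamma,\sigma_0)$.
> 2. If it stops with $\sigma<\sigma_0$, round $w$ to a set $S$ (Lemma 3) and split $S$ into $r$ parts (Lemma 4). Among $S$ and its parts, return the set of largest $c$-weight that meets the conflict requirement.
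> 3. Otherwise delete all samples with $w_i=1$, and call the remaining pool $T$.
> 4. Run $\mathrm{Prune}(T,m+\tau,\sigma_0/2,2\kappa/\omega)$, round $w$, and return the result.

## 5 Related Work

**Information-based Selection.** The classical guarantees for greedy submodular maximization are due to Nemhauser et al. (1978) and, under bounded curvature, Conforti and Cornuéjols (1984). Deb et al. (2025) apply log-determinant selection to fine-tuning. The closest work is Chang et al. (2026), from which we take the utility, the conflict score and the stopping threshold. These guarantees all bound the information of the output and leave its conflict uncontrolled.

**Gradient Conflict.** Multi-objective methods resolve conflict by reweighting or modifying gradients (Désidéri, 2012; Yu et al., 2020; Liu et al., 2021). Agrawal et al. (2026) and Gao et al. (2026) reduce conflict through the composition of minibatches. Jung et al. (2026) report that penalizing conflict discards valuable samples. We know of no earlier sharp bound on the information that an unweighted low-conflict subset can retain.

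**Geometric Tools.** Obtaining alignment from an extremal norm, as in Theorem 1 and Lemma 4, is the idea of Bang's lemma (1951). The bounds on pairwise obtuse vectors are classical (Rankin, 1955). Program (2) is a weighted nearest-point problem for a reduced convex hull, as in Bennett and Bredensteiner (2000). We round with the Gram–Schmidt walk of Bansal et al. (2018), and Lemma 5 uses a cyclic exchange like that of Lipton et al. (2004).

## 6 Conclusion and Future Work

Reducing conflict to $\delta$ costs a factor $\lceil1/\delta\rceil$ in the worst case. For large selections with comparable norms and slowly decaying gains, it costs only $\ln(1/\delta)+O(1)$. This gives a provable role to the decay of marginal gains in conflict-aware selection.

Two questions remain open. At $\delta=0$ with unrestricted decay, we have found the order $\ln k$ for unit gradients but not the leading constant. Also, Theorems 1 and 4 are existence results, and we have not given polynomial-time versions of them.

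# Appendix

## A Proof: Arbitrary Gradients and Running-Mean Filters

### A.1 The Partitions in Theorem 1

**Part (a).** From the set $T$ of unassigned samples, choose a subset $S$ maximizing
$$\Phi(S)=\|g_S\|+\delta\sum_{i\in S}\|g_i\|,$$
and take it of largest cardinality among the maximizers. Then $S\neq\emptyset$. Also $g_S\ne0$, since otherwise deleting a member $i$ would raise $\Phi$ by $(1-\delta)\|g_i\|$.

Let $u=g_S/\|g_S\|$. Every $S'\subseteq T$ satisfies $\Phi(S')\ge\sum_{i\in S'}(\langle g_i,u\rangle+\delta\|g_i\|)$, with equality at $S$. Hence
$$S=\{i\in T:\langle g_i,u\rangle\ge-\delta\|g_i\|\},$$
and in particular $\mathrm{Conf}(S)\le\delta$.

Remove $S$ and repeat. This gives parts $S_1,\dots,S_r$ with directions $u_1,\dots,u_r$. For $t<s$,
$$\langle g_{S_s},u_t\rangle<-\delta\sum_{i\in S_s}\|g_i\|\le-\delta\|g_{S_s}\|,$$
so $\langle u_s,u_t\rangle<-\delta$. If $r\ge2$, then $0\le\|\sum_tu_t\|^2<r-r(r-1)\delta$. Thus $r-1<1/\delta$, which means $r\le\lceil1/\delta\rceil$.

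**Part (b).** Now let $S_t$ be a subset of the unassigned samples whose sum $h_t$ has the largest norm. For $i\in S_t$, the inequality $\|h_t-g_i\|\le\|h_t\|$ gives $\langle g_i,h_t\rangle\ge\|g_i\|^2/2$. So $S_t$ is conflict-free.

For $t<s$, the inequality $\|h_t+h_s\|\le\|h_t\|$ gives $2\langle h_t,h_s\rangle\le-\|h_s\|^2<0$. At most $d+1$ vectors in $\mathbb R^d$ have pairwise negative inner products, so the number $r$ of parts is at most $d+1$. Moreover, for nonnegative $y_t$,
$$0\le\Big\|\sum_ty_th_t\Big\|^2\le\sum_sy_s\Big(y_s-\sum_{t<s}y_t\Big)\|h_s\|^2.$$
If $r\ge2$, take $y_1=1$, $y_s=2^{s-2}$ for $1<s<r$, and $y_r=2^{r-3}$. The right side becomes $\|h_1\|^2-4^{r-3}\|h_r\|^2$. Since $\|h_1\|\le k\max_i\|g_i\|$ and $\|h_r\|\ge\min_i\|g_i\|$, we get $2^{r-3}\le k\kappa$.

By (1), a partition into $r$ parts has a part of utility at least $F(A)/r$. This proves the upper bounds in (c). ∎

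### A.2 Gradients with Private Coordinates

In all constructions, the vectors $f_i$ are orthonormal and orthogonal to everything else. A *regular simplex* $e_1,\dots,e_r$ consists of unit vectors with pairwise inner products $-1/(r-1)$.

**Lemma 1.** Let $g_i=a_i+\varepsilon_if_i$, for $i=1,\dots,n$, be unit vectors, where the $a_i$ span a space of dimension at most $N$. Every marginal gain of a new sample $i$ lies between $\ln(1+\alpha\varepsilon_i^2)$ and $\ln(1+\alpha)$, and
$$0\le F(S)-\sum_{i\in S}\ln(1+\alpha\varepsilon_i^2)\le N\ln(1+\alpha n).$$

*Proof.* We have $F(S)=\ln\det(E+\alpha U)$, where $E=\mathrm{diag}(1+\alpha\varepsilon_i^2)_{i\in S}$ and $U$ is the Gram matrix of $(a_i)_{i\in S}$. The gain of $i$ over $S\setminus\{i\}$ is the logarithm of the Schur complement $\min\{x^\top(E+\alpha U)x:x_i=1\}$. This lies between $E_{ii}$ and $1+\alpha$. Summing gains gives the left inequality. The right inequality holds because $E^{-1/2}UE^{-1/2}$ has rank at most $N$ and norm at most $n$. ∎

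**Tightness in Theorem 1(c).** Let $r=\lceil1/\delta\rceil$, so that $1/(r-1)>\delta$, and let $K\to\infty$ through the integers. Group $j\in\{1,\dots,r\}$ consists of $n_j=K^{j+1}$ unit gradients
$$g_i=\sqrt{1-K^{-j}}\,e_j+K^{-j/2}f_i.$$
If $S$ contains a fraction $w_j$ of group $j$, Lemma 1 gives $F(S)=\alpha K(\sum_jw_j+o(1))$, uniformly in $S$.

Suppose $w_j,w_{j'}\ge K^{-1/2}$ for some $j<j'$. Then $|S|\ge\sqrt K\,n_j$. For large $K$, a member $i\in S$ of group $j$ satisfies
$$\langle g_i,g_S\rangle\le n_j-\frac{(1-1/K)(|S|-n_j)}{r-1}<-\delta|S|\le-\delta\|g_S\|.$$
So $\mathrm{Conf}(S)\le\delta$ forces $\sum_jw_j\le1+o(1)$, and $P_\delta(A)\ge r-o(1)$. ∎

**Proof of Proposition 2.** Let $r=\lceil1/(2\delta)\rceil\ge2$. Take $r$ groups of $n$ gradients, with $g_i=(e_j+f_i)/\sqrt2$ in group $j$. Since $\sum_je_j=0$, we have $\langle g_i,g_A\rangle=1/2$, so $A$ is conflict-free. By Lemma 1 and concavity, all gains lie between $\frac12\ln(1+\alpha)$ and $\ln(1+\alpha)$.

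A sum of $t$ gradients from one group has norm at most $t$. Its inner product with a gradient from another group is $-t/(2(r-1))<-\delta t$. The filter therefore never leaves its first group, and
$$F(S)\le n\ln(1+\alpha)\le 2F(A)/r\le4\delta F(A).\qquad∎$$

## B Proof: Decay-Dependent Guarantee

We use the normalization and notation of Section 4.

### B.1 Pruning, Rounding and Splitting

**Lemma 2 (Progress per deletion).** Let $w$ minimize (2), with $\sigma=\sigma(T,m)>0$.

(i) If $w_i<1$, then $\langle g_i,u\rangle\ge\sigma c_i$.

(ii) If $\beta<\sigma$, $\langle g_i,u\rangle\le\beta c_i$ and $c(T\setminus\{i\})\ge m$, then
$$\sigma(T\setminus\{i\},m)-\beta\ge(1+c_i/m)(\sigma-\beta).$$

*Proof.* Put $p_j=\langle g_j,u\rangle$. The objective is differentiable at $w$ and the constraints are linear. So there is a multiplier $\lambda$ such that $p_j\ge\lambda c_j$ whenever $w_j<1$, and $p_j\le\lambda c_j$ whenever $w_j>0$. Then $m\sigma=\sum_jw_jp_j\le\lambda m$, so $\lambda\ge\sigma$. This proves (i).

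In (ii), part (i) gives $w_i=1$. Let $w'$ be feasible for $T\setminus\{i\}$, and set $w'_i=0$. Then
$$\Big\|\sum_jw'_jg_j\Big\|\ge\sum_jw'_jp_j=m\sigma+\sum_j(w'_j-w_j)(p_j-\lambda c_j).$$
Every term of the last sum is nonnegative. The term for $i$ equals $\lambda c_i-p_i\ge(\sigma-\beta)c_i$. Dividing by $m$ proves (ii). ∎

Suppose $\mathrm{Prune}(T,m,\beta,\bar\sigma)$ starts with $\sigma\ge\sigma_{\rm in}$, where $\beta<\sigma_{\rm in}\le\bar\sigma$. Just before each deletion we have $\sigma<\bar\sigma$. Since $\ln(1+c_i/m)\ge c_i/(m+1)$, Lemma 2 shows that the total deleted $c$-weight never exceeds
$$Z=1+(m+1)\ln\frac{\bar\sigma-\beta}{\sigma_{\rm in}-\beta},\tag{3}$$
where the leading $1$ accounts for the latest deletion. If the initial pool has weight at least $m+Z$, then by induction every program in the run is feasible.

For rounding we use Theorem 1.3 of Bansal et al. (2018, arXiv version):

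> Given vectors $v_i$ of Euclidean norm at most $1$ and $x^0\in[-1,1]^n$, a randomized polynomial-time algorithm outputs $x\in\{-1,1\}^n$ such that $Y=\sum_i(x_i-x_i^0)v_i$ satisfies $\mathbb E\,e^{\langle\theta,Y\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$.

**Lemma 3 (Rounding).** Let $\tau=C_0\kappa^2\sqrt{\ln k}\ge1$, with $C_0$ a large absolute constant. Given $w\in[0,1]^A$ with $\mu=\sum_iw_ig_i$, one can find in expected polynomial time a set $S\subseteq\operatorname{supp}w$ with
$$|\langle g_i,g_S-\mu\rangle|\le\tau\ \ (i\in A),\qquad\|g_S\|\ge\|\mu\|-\tau,\qquad c(S)\ge\sum_ic_iw_i-\tau.$$

*Proof.* Apply the cited theorem to $v_i=(g_i,c_i)/(2\kappa)$ and $x^0_i=2w_i-1$ for $i\in\operatorname{supp}w$. Let $S=\{i:x_i=1\}$. Then $\kappa Y=(g_S-\mu,\ c(S)-\sum_ic_iw_i)$.

Test this vector against $(g_i,0)$ for $i\in A$, against $(0,1)$, and against $(u,0)$ if $\mu\ne0$. These are at most $k+2$ vectors of norm at most $\kappa$. By the subgaussian tail bound and a union bound, all the inner products are at most $\tau$ in absolute value with probability at least $1/2$. Repeat until this happens. ∎

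**Lemma 4 (Splitting).** For $r\ge2$, at most $(k\kappa)^2$ single-sample moves partition any $S\subseteq A$ into $r$ possibly empty parts, with sums $h_1,\dots,h_r$, such that $\langle g_i,h_a-h_{a'}\rangle\ge1/2$ whenever $i$ is in part $a$ and $a'\ne a$. Consequently,
$$r\langle g_i,h_a\rangle\ge\langle g_i,g_S\rangle+(r-1)/2.\tag{4}$$

*Proof.* If the condition fails, move $i$ from part $a$ to part $a'$. This raises $\sum_a\|h_a\|^2$ by $2\|g_i\|^2-2\langle g_i,h_a-h_{a'}\rangle>1$, and that sum never exceeds $(k\kappa)^2$. Summing the condition over $a'\ne a$ gives (4). ∎

### B.2 Analysis of Algorithm 1

Assume $m\ge\tau$, $\gamma>0$, $0<\sigma_0\le1$, and
$$W\ge2+(M+1)\Big(1+\ln\Big(1+\frac{\sigma_0}\gamma\Big)\Big)+(m+\tau+1)\Big(1+\ln\frac{4\kappa}{\omega\sigma_0}\Big).\tag{5}$$

We first check that the pool never runs out.

- By (3) with $\sigma_{\rm in}=0$, Step 1 deletes weight at most $1+(M+1)\ln(1+\sigma_0/\gamma)$.
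- Step 3 deletes weight at most $M$. By Lemma 2(i), every survivor has $\langle g_i,u\rangle\ge\sigma_0c_i$. So Step 4 starts with $\sigma\ge\sigma_0$.
- By (3), Step 4 deletes weight at most $1+(m+\tau+1)\ln(4\kappa/(\omega\sigma_0))$.

Condition (5) therefore makes every program feasible. The algorithm can end in two ways.

**Early exit (Step 2).** Here $\|\mu\|<\sigma_0M$, and every sample in the pool has $\langle g_i,\mu\rangle\ge-\gamma\|\mu\|$. This includes the case $\mu=0$. The rounded set satisfies
$$c(S)\ge rm,\qquad\langle g_i,g_S\rangle\ge-\gamma\|\mu\|-\tau\quad(i\in S).\tag{6}$$
One of its $r$ parts has weight at least $m$.

**Late exit (Step 4).** Throughout this step $\sigma_0\le\sigma\le\kappa/\omega$. So the routine stops with $\langle g_i,u\rangle>\sigma_0c_i/2$ for every remaining sample, and with $\|\mu\|\ge\sigma_0m$. The rounded set satisfies
$$c(S)\ge m,\qquad\|g_S\|\ge\sigma_0m-\tau,\qquad\langle g_i,g_S\rangle>\tfrac12\omega\sigma_0^2m-\tau\quad(i\in S).\tag{7}$$

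### B.3 Proof of Theorem 2(a)

Let $\Lambda=\ln(\kappa/(\omega\delta))$, and choose
$$m=\frac W{\Lambda+11},\qquad r=2,\qquad\gamma=\frac\delta4,\qquad\sigma_0=\delta.$$
For large $C$, the hypothesis gives $\Lambda\le\ln k$. Since $W\ge\omega k$, it also gives $\delta^2m\ge C\kappa^4\ln^3k/(\ln k+11)$. Taking $C$ large enough therefore ensures
$$\delta^2m\ge36\tau^2,\qquad(\tau+1)(\Lambda+3)+5\le m/2.$$
The right side of (5) is then at most
$$m\big(3(1+\ln5)+1+\ln4+\Lambda+\tfrac12\big)\le m(\Lambda+11)=W.$$

At a late exit, (7) gives $\langle g_i,g_S\rangle>-\tau\ge-\delta\|g_S\|$. Since $\|g_i\|\ge1$, we have $\mathrm{Conf}(S)\le\delta$.

At an early exit, (6) and $\|\mu\|\le\|g_S\|+\tau$ give
$$\langle g_i,g_S\rangle\ge-\tfrac\delta4\|g_S\|-2\tau.$$
If $\|g_S\|\ge3\tau/\delta$, the right side is at least $-\delta\|g_S\|$, so $\mathrm{Conf}(S)\le\delta$.

Suppose instead that $\|g_S\|<3\tau/\delta$. Then $\langle g_i,g_S\rangle\ge-3\tau$, and (4) gives $\langle g_i,h_a\rangle\ge-3\tau/2$ for $i$ in part $a$. Summing the condition of Lemma 4 over all $i\in S$ gives
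$$\|h_1-h_2\|^2\ge|S|/2\ge m\ge36\tau^2/\delta^2.$$
Hence $\|h_a\|\ge\frac12(\|h_1-h_2\|-\|g_S\|)\ge3\tau/(2\delta)$ for $a=1,2$. Both parts have conflict at most $\delta$.

In every case the output has conflict at most $\delta$ and weight at least $m$. ∎

### B.4 Proof of Theorem 2(b)

For a constant $C'$ depending on $\kappa$ and $\omega$, choose
$$m=\frac W{\frac12\ln k+C'\sqrt{\ln k}\ln\ln k},\qquad r=\lceil4\tau\rceil+2,\qquad\sigma_0=\sqrt{\frac{2\tau}{\omega m}},\qquad\gamma=\frac\tau{\sigma_0M}.$$
For large $k$ we have $\tau\ln k\le m\le k$ and $k^{-1/2}\le\sigma_0\le1$. Also $\sigma_0/\gamma=2(r+1)/\omega$. The right side of (5) is therefore at most $m(\frac12\ln k+O(r\ln r))$, with an implied constant independent of $C'$. Since $r=O(\sqrt{\ln k})$, condition (5) holds once $C'$ is large enough.

At a late exit, (7) gives $\langle g_i,g_S\rangle>0$. At an early exit, (6) gives $\langle g_i,g_S\rangle\ge-2\tau$, and then (4) shows that every nonempty part is conflict-free. Either way, the output is conflict-free and has weight at least $m$.

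Every quadratic program except the last one in each stage is followed by a deletion, so at most $k+2$ are solved. The splitting step takes polynomial time because $\kappa\le k$ in both parts of the theorem. ∎

## C Proof: Hard Instances

We prove Proposition 1.

### C.1 The Group Sums

Put $\eta=1/b$ and $q=(1+2\eta)^{1/b}$, so that $\ln q\le2\eta^2$. Let
$$x_j=(\zeta n_0)^2q^{j-1}\qquad(1\le j\le N+b).$$
Then $x_{j+b}=(1+2\eta)x_j$. For $j\le N$ we have $\zeta n_0\le\sqrt{x_j}\le\zeta n_0e^\ell$. Also $\zeta n_0\ge4b^2/\zeta$.

Take vectors $X_j$ with $\langle X_s,X_t\rangle=x_{\min(s,t)}$. They exist as partial sums of orthogonal increments. Take a regular simplex $e_1,\dots,e_N$ orthogonal to them, and define for $j\le N$
$$y_j=(1+\eta)X_j-X_{j+b},\qquad v_j=y_j+\sqrt{\eta x_j}\,e_j.$$
Expanding the inner product gives, for $s\le t$,
$$\langle y_s,y_t\rangle=-\eta^2x_s+(1+\eta)\max\{0,\ x_{s+b}-x_t\}.\tag{8}$$
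In particular, $\|v_j\|^2=(3\eta+\eta^2)x_j\le4\eta x_j\le x_j$.

Let $w\in[0,1]^N$ satisfy $\sum_tw_t\ge b^2+14b$, and let $s$ be an index with $\sum_{t<s}w_t<1$. Put
$$R_s=\sum_{t\ge s}w_t\ge b^2+13b,\qquad Y_s=\sum_{t\ge s}w_t\sqrt{x_t}.$$
We bound $\langle v_s,\sum_tw_tv_t\rangle$ in three pieces.

First, $x_{s+b}-x_{s+b-p}\le2\eta^2p\,x_{s+b}$ for $1\le p\le b$. Since $\sum_{p=1}^b2\eta^2p=1+\eta$, equation (8) gives
$$\sum_{t\ge s}w_t\langle y_s,y_t\rangle\le\big((1+\eta)^2(1+2\eta)-\eta^2R_s\big)x_s\le(1+6\eta-\eta^2R_s)x_s.$$

Second, the simplex components with $t\ge s$ contribute
$$\eta\sqrt{x_s}\Big(w_s\sqrt{x_s}-\frac{Y_s-w_s\sqrt{x_s}}{N-1}\Big)\le2\eta x_s-\frac{\eta\sqrt{x_s}\,Y_s}N.$$

Third, the indices $t<s$ contribute at most $4\eta x_s$, by Cauchy–Schwarz.

Adding the three bounds and using $\eta^2R_s\ge1+13\eta$ yields
$$\Big\langle v_s,\sum_tw_tv_t\Big\rangle\le-\eta x_s-\frac{\eta\sqrt{x_s}\,Y_s}N.\tag{9}$$

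### C.2 The Samples

We choose the group sizes so that all groups carry nearly the same information $V=n_0\ln(1+\alpha)$. Put $z_j=\|v_j\|$, and for real $n\ge z_j$ define
$$\varphi_j(n)=n\ln\big(1+\alpha(1-z_j^2/n^2)\big).$$
Then $\varphi_j(z_j)=0$ and $0\le\varphi_j'\le3\alpha$. By concavity of the logarithm,
$$(n-z_j)\ln(1+\alpha)\le\varphi_j(n)\le n\ln(1+\alpha).$$
Let $n_j$ be the least integer $n\ge z_j$ with $\varphi_j(n)\ge V$. It follows that
$$V\le\varphi_j(n_j)\le V+3\alpha,\qquad n_0\le n_j\le n_0+z_j+1\le n_0+2\sqrt{x_j}.$$
With the bounds on $\sqrt{x_j}$ from C.1, this gives
$$n_j\le n_0H,\qquad n_j\le3\sqrt{x_j}/\zeta\le\eta x_j.\tag{10}$$

Group $j$ consists of the $n_j$ unit vectors
$$g_i=v_j/n_j+\sqrt{1-z_j^2/n_j^2}\,f_i,$$
and $A$ is the union of the $N$ groups. Claim 1 follows from (10). By Lemma 1, every gain in group $j$ is at most $\ln(1+\alpha)$ and at least $\varphi_j(n_j)/n_j\ge H^{-1}\ln(1+\alpha)$. This is Claim 2.

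### C.3 Informative Subsets Have Conflict

Let $S$ contain a fraction $w_j$ of group $j$. Lemma 1 gives $F(A)\ge NV$ and
$$F(S)\le V\sum_jw_j+N\big(3\alpha+\ln(1+\alpha Nn_0H)\big).$$
Since $\ln H\le N$, the last term is $O_\alpha(N^2+N\sqrt{n_0})$. It is at most $V$ when $C_\alpha$ is large enough. Therefore $F(S)>(1+15/b)F(A)/\ell$ implies $\sum_jw_j\ge b^2+14b$.

Consider the groups $s$ with $\sum_{t<s}w_t<1$. Their fractions sum to at least $1$, so they contain at least $n_0$ members of $S$. For such a member $i$, in group $s$, inequalities (9) and (10) give
$$\langle g_i,g_S\rangle\le\frac1{n_s}\Big\langle v_s,\sum_tw_tv_t\Big\rangle+1\le-\frac{\eta\sqrt{x_s}\,Y_s}{Nn_s}\le-\frac{\zeta Y_s}{3bN}.$$

It remains to compare $Y_s$ with $\|g_S\|$. We have $Y_1-Y_s\le\sqrt{x_s}\le Y_s$, so $Y_1\le2Y_s$. By (10) and $Y_1\ge\zeta n_0\ge3/\zeta$, we also have $|S|\le3Y_1/\zeta\le Y_1^2$. Hence
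$$\|g_S\|\le Y_1+\sqrt{|S|}\le2Y_1\le4Y_s.$$
The conflict of $i$ is thus at least $\zeta/(12bN)$. This is Claim 3. ∎

## D Proof: The Information–Conflict Trade-off

### D.1 Theorem 3(a)

Let $\Lambda=\ln(1/(\omega\delta))\ge\ln4$ and $Q=\min\{1/\delta,\ln k,\Lambda\}$.

**Upper bound.** Theorem 1 gives the bounds $O(1/\delta)$ and $O(\ln k)$. Now let $\delta>0$, and consider a selection of size $k'\ge2$. If the hypothesis of Theorem 2(a) holds, its price is at most $\Lambda+11$. Otherwise $k'/\ln^3k'<C/(\omega\delta^2)$, so $\ln k'=O(\Lambda)$. Theorem 1 then bounds the price by $O(\Lambda)$.

**Lower bound.** Since $\Pi\ge1$, we may assume that $Q$ is large. Apply Proposition 1 with
$$b=4,\qquad\ell=\lfloor Q/800\rfloor,\qquad\zeta=\max\{800\ell\delta,\ e^{-\ell}/4\}\le1,$$
and with the least admissible $n_0$. We check three conditions.

- The conflict level is $\zeta/(12bN)=\zeta/(768\ell)>\delta$.
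- We have $3200\ell e^\ell\le e^Q\le1/(\omega\delta)$. So $\zeta e^\ell\le1/(4\omega)$, and $H\le1/\omega$.
- The size is $|A|=O_\alpha(\ell^3e^{3\ell})\le e^Q\le k$.

Therefore $\Pi\ge4\ell/19=\Omega(Q)$. ∎

### D.2 Theorem 3(b)

**Upper bound.** Consider a selection of size $k'\le k$. Its price is at most $k'$, so we may assume that $k'$ is large.

If the hypothesis of Theorem 2(a) holds, then $1/\delta\le\sqrt{k'}$. So $L=\ln(1/\delta)$, and the price is at most $L+O(1)$.

Otherwise $\omega\delta^2k'<C\ln^3k'$. Together with $k'\le k$, this gives $\frac12\ln k'\le L+O(\ln L)$. Theorem 2(b) bounds the price by $L+O(\sqrt L\ln L)$.

**Lower bound.** Apply Proposition 1 with
$$b=\lceil L\rceil,\qquad\ell=\lfloor L-12\ln L\rfloor,\qquad\zeta=L^{10}e^{-L},\qquad n_0=\lfloor k/(NH)\rfloor.\tag{11}$$
Then $N=O(L^3)$, $H\le1+2/L^2\le1/\omega$, and $|A|\le k$. Since $k\ge e^{2L}$, we have $n_0\zeta^2=\Omega(L^{17})$, so $n_0$ is admissible.

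Every $S$ with $F(S)>(1+15/b)F(A)/\ell$ has average conflict at least
$$\frac{n_0}{|A|}\cdot\frac\zeta{12bN}\ge\frac\zeta{12bN^2H}=\Omega(L^3e^{-L})>\delta.$$
The price is therefore at least $\ell/(1+15/b)=L-O(\ln L)$, for both maximum and average conflict. ∎

### D.3 Theorem 3(c)

Apply Proposition 1 with $b=\lceil\Lambda\rceil$, $\ell=\lfloor\Lambda-6\ln\Lambda\rfloor$, $\zeta=\Lambda^5\delta\le1$, and arbitrarily large $n_0$. For large $\Lambda$,
$$H\le1+\frac2{\Lambda\omega}\le\frac1\omega,\qquad\frac\zeta{12bN}=\Omega(\Lambda\delta)>\delta.$$
So the price is at least $\ell/(1+15/b)=\Lambda-O(\ln\Lambda)$. ∎

### D.4 Corollary 1

Theorem 2(b), applied to the utility $S\mapsto|S|$, gives $f(n)\ge(2-o(1))n/\ln n$.

For the converse, use (11) with $k=n$ and $\delta=0$, so that $L=\frac12\ln n$. Then $n\ge|A|\ge n/H-N=n-O(n/L^2)$. By Claims 2 and 3 of Proposition 1, a conflict-free $S\subseteq A$ satisfies
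$$|S|\le H(1+15/b)|A|/\ell=(1+o(1))n/L.$$
Pad $A$ to exactly $n$ vectors with orthonormal vectors orthogonal to $A$. Padding changes no inner product $\langle g_i,g_S\rangle$ with $i\in A$. It therefore increases the size of the largest conflict-free set by at most $O(n/L^2)$. ∎

## E Proof: Conflict-Free Batching

**Lemma 5.** Let $T$ be conflict-free, and let $n_1,\dots,n_r$ be positive integers with sum $|T|$. Then $T$ has a conflict-free subset of size $n_a$ for some $a$.

*Proof.* Among partitions of $T$ with these part sizes, choose one maximizing $\sum_a\|h_a\|^2/n_a$, where $h_a$ is the sum of part $a$.

Suppose every part $a$ has a member $i_a$ with $\langle g_{i_a},h_a\rangle\le0$. Since $\langle g_{i_a},g_T\rangle>0$, there is a part $\pi(a)\ne a$ with $\langle g_{i_a},h_{\pi(a)}\rangle>0$. Choose a cycle of $\pi$, and move $i_a$ to part $\pi(a)$ for every $a$ on it. The part sizes are preserved. By convexity, the objective rises by at least
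$$2\sum_{a\text{ on the cycle}}\Big\langle g_{i_a},\ \frac{h_{\pi(a)}}{n_{\pi(a)}}-\frac{h_a}{n_a}\Big\rangle>0.$$
This contradicts maximality, so some part is conflict-free. ∎

**Proof of Theorem 4.** Let $t$ be the size of a largest conflict-free set of unassigned samples. While $t\ge B$, apply Lemma 5 to such a set, with $r=\lfloor t/B\rfloor$ sizes that differ by at most one. Remove the resulting subset as a batch. Its size lies in $[B,2B-1]$, and it is $B$ or $B+1$ whenever $t\ge B^2$.

Suppose $n$ samples remain and $t<t_0$. Theorem 1(b) gives $n\le t_0(3+\log_2(n\kappa))$, so
$$n=O\big(t_0\log(2t_0\kappa)\big).$$
With $t_0=B^2$, this shows that only $O(B\log(2B\kappa))$ batches are removed after $t$ drops below $B^2$.

With $t_0=B$, it shows that only $O(B\log(2B\kappa))$ samples remain when the loop ends. Theorem 1(b) partitions them into $O(\log(2B\kappa))$ conflict-free batches, each of size less than $B$. ∎
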